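# How Much Data Does a Narrow Uncertainty Set Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tulabandhula and Rudin build uncertainty sets for $m$ future labels by assuming that the residuals of the best-in-class model lie in a known range. We determine how much data is needed if the set must also be small. Consider linear models in $\mathbb R^d$ with residuals bounded by 1 and an arbitrary feature distribution. We ask for $m$ intervals that contain all the labels with probability $1-\delta$, while on average at most $q$ of them have half-width above $w$. For $\delta\le 1/100$, $1\le q\le m/4$ and $d\ge C_w\log(q/\delta)$, the optimal sample size is

$$\Theta\Big(\frac{dm}{\delta}\Big)\quad\text{if }1\le w\le2,\qquad\qquad \Theta_w\Big(\frac{dm}{\delta\log(q/\delta)}\Big)\quad\text{if }w>2.$$

When also $q\ge\sqrt m$ and $m/\delta$ exceeds a fixed power of $w$, we determine the dependence on $w>2$ up to a factor $O(\log w)$. In sufficiently high dimension, methods whose widths ignore the training labels cannot obtain the logarithmic saving.

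## 1. Introduction

A decision maker who uses robust optimization needs an uncertainty set that contains the future, so that the policy is feasible. The set should also be small, so that the policy is affordable. Tulabandhula and Rudin (2014) give guarantees of the first kind for sets learned from data. How far can their constructions be improved in the second respect? Does it help to be conservative about some of the predictions?

As an example, suppose a planner must reserve an operating range for each of $m$ unknown demands $\tilde y^j$, given feature vectors $\tilde{\mathbf x}^j$:

$$\min_{\underline\pi,\overline\pi}\ \sum_{j=1}^m(\overline\pi_j-\underline\pi_j)\quad\text{s.t.}\quad \underline\pi_j\le \tilde y^j\le\overline\pi_j,\quad j=1,\dots,m.\tag{1}$$

The planner knows that the best linear model is never off by more than one unit. This is Assumption A of Tulabandhula and Rudin, with no exceptional mass. If the model were known, ranges of half-width 1 would suffice. With only $n$ past observations, there are several options.

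- **Protect against every plausible model.** Their Theorem 6.1 does this, with a guarantee that here does not deteriorate as $m$ grows. Any such guarantee needs exponentially many observations in $d$ before typical ranges have constant width.
- **Fit one model and use one width.** Their Theorem 4.1, with the usual $\sqrt{d/n}$ estimate of the Rademacher average, calls for about $dm^2/\delta^2$ observations. Scenario optimization reduces this to $dm/\delta$.
- **Widen the ranges that look risky.** The planner accepts $q$ arbitrarily wide ranges, perhaps a quarter of the total, and asks for half-width at most $w$ elsewhere.

One might expect the last option to remove most of the dependence on $m$, since predictions at unusual feature vectors can be given up. We show that it saves only a constant factor for $w\le2$. For fixed $w>2$, in the range stated in the abstract, it saves a factor of exactly the order $\log(q/\delta)$.

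Section 3 formulates the problem. Section 4 gives a lower bound for all methods, and Sections 5 and 6 give two constructions that show how tight it is. Section 7 treats widths computed from features alone. The proofs are in Section 8.

## 2. Background Literature

Feasibility alone can be obtained by calibration, with a sample size independent of dimension (Hong, Huang and Lam, 2017; Patel, Rayan and Tewari, 2023). Calibration does not by itself make the set narrow. The best earlier upper bound we know for our problem is the $O(dm/\delta)$ bound that follows from Calafiore and Campi (2005). Our constructions use full conformal prediction (Vovk, Gammerman and Shafer, 2005), with scores designed to control width as well as coverage.

The closest lower bounds concern prediction that must be accurate at every input. Szita and Szepesvári (2011) study an online learner that may abstain but may not err. The factor 2 and exponential dependence on $d$ both arise in their setting. Du, Kakade, Wang and Yang (2020) and Lattimore, Szepesvári and Weisz (2020) obtain exponential bounds by hiding one exceptional label among nearly orthogonal vectors. Our lower bound combines that device with the rare-point argument of Ehrenfeucht, Haussler, Kearns and Valiant (1989).

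A wide interval is a form of abstention. Sayedi, Zadimoghaddam and Blum (2010) trade mistakes for abstentions in online classification, by predicting only when a large majority of the consistent models agree. Their use of counts and volumes of models motivates our scores. Jiang (2026) characterizes the i.i.d. trade-off for binary classes. The gain from abstention is logarithmic for monotone conjunctions and only constant for affine halfspaces in dimension at least two. That characterization does not cover real labels and interval widths.

Section 6 extends the polynomial rank argument of Alon (2009) from single coordinates to sets of coordinates. It uses the passage to a spread subfamily familiar from Alweiss, Lovett, Wu and Zhang (2021). The example in Section 7 is modeled on Ruzsa–Szemerédi graphs with large induced matchings (Fischer et al., 2002).

## 3. Formulation

The training sample $S=\{(\mathbf x^i,y^i)\}_{i=1}^n$ and the future pairs $\{(\tilde{\mathbf x}^j,\tilde y^j)\}_{j=1}^m$ are drawn independently from a distribution on $\mathbb R^d\times\mathbb R$ with bounded support. Let $\beta^*$ minimize $\mathbb E(y-\beta^T\mathbf x)^2$. We scale the labels so that the known residual bound is 1.

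**Assumption A.** $\ \mathbb P(|y-\beta^{*T}\mathbf x|>1)\le\delta_e$.

We take $\delta_e=0$ except in Theorem 6.1. Lower bounds for this case apply to every $\delta_e$. Our upper bounds use only the existence of a linear model with this residual bound.

A *method* sees $S$ and all $m$ future feature vectors, may randomize, and returns closed intervals $I_1,\dots,I_m$, possibly unbounded. An interval is *wide* if its length exceeds $2w$, and *narrow* otherwise. The method is *$(w,q,\delta)$-robust* if, for every distribution satisfying Assumption A,

$$\mathbb P(\tilde y^j\notin I_j\text{ for some }j)\le\delta,\qquad \mathbb E\,\#\{j:I_j\text{ is wide}\}\le q.\tag{2}$$

The probability and expectation are over all the data and the randomization. We call the first quantity the *failure probability*. Let $n^*$ be the least $n$ for which a $(w,q,\delta)$-robust method exists.

If (2) holds, a policy that is robust to $\mathcal U=\prod_jI_j$ can be infeasible only on an event of probability at most $\delta$, whatever the decision problem. Conversely, every policy for (1) is itself a list of intervals. Our lower bounds therefore apply to uncertainty sets of any shape, and to procedures that solve (1) without an uncertainty set.

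All logarithms are natural. Set $a(w)=\infty$ for $1\le w\le2$, and define

$$a(w)=-\log\Big(1-\frac1{(w-1)^2}\Big)\quad(w>2),\qquad\qquad \kappa=\min\Big\{1,\frac{a(w)}{\log(q/\delta)}\Big\}.$$

Thus $a(w)\sim\log\frac1{w-2}$ as $w\downarrow2$, and $a(w)\sim w^{-2}$ as $w\to\infty$. The following known bound is our baseline.

**Proposition 3.1** (after Calafiore and Campi, 2005). *For all $w\ge1$ and $q\ge0$, we have $n^*\le dm/\delta$.*

## 4. Limits on robustness guarantees using any method

**Theorem 4.1.** *Let $w\ge1$, $0<\delta\le1/100$, $1\le q\le m/4$ and $\kappa d\ge4$. Every $(w,q,\delta)$-robust method needs*

$$n\ \ge\ \frac{\kappa}{1280}\cdot\frac{dm}{\delta}.$$

*This holds even if (2) is required only when $\|\mathbf x\|\le11(n+m)$ and $\|\beta^*\|\le w\sqrt d$.*

The proof hides one exceptional label in each of about $\kappa d$ orthogonal blocks. Neither the feature distribution nor the other blocks reveal where an unseen exception lies, so the method cannot aim its wide intervals at it.

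With a single block, the proof gives the following i.i.d. version of the obstruction of Du et al. It applies to any rule with the $m$-independent guarantee of Tulabandhula and Rudin's Theorem 6.1, however its set of good models is chosen.

**Corollary 4.2.** *Let $w>2$ and $n\ge1$. Suppose that one rule $I(S,\tilde{\mathbf x})$, applied to each future point, is $(w,m/4,1/100)$-robust for every $m$. Then $8n+25>e^{a(w)(d-1)/2}$, and hence*

$$w>1+\sqrt{\frac{d-1}{2\log(8n+25)}}.$$

## 5. Robustness guarantee using the volume of the good models

Both of our constructions have the same form. Put $N=n+1$. To each data set $D$ of $N$ pairs we assign scores $s_1(D),\dots,s_N(D)\in[0,\infty]$, in a way that treats the pairs symmetrically. For a threshold $\theta_1$, let

$$I_j=\text{closed convex hull of }\big\{y:\ s_N\big(S,(\tilde{\mathbf x}^j,y)\big)<\theta_1\big\}.\tag{3}$$

If this set is empty, take $I_j=\{0\}$.

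Write $v_i(\beta)=y^i-\beta^T\mathbf x^i$ for the residuals on $D$, and let $W$ be the span of its feature vectors. For $w>2$, put

$$c=\frac w2,\qquad J=\Big\lceil\frac{2wd}{w-2}\Big\rceil,\qquad \tau=\frac wJ.$$

Define the good models, and the models that just miss being good because of example $i$:

$$\mathcal B=\{\beta\in W:|v_l(\beta)|\le c\text{ for all }l\},$$
$$\mathcal B_i=\{\beta\in W:c<|v_i(\beta)|\le c+\tau,\ \ |v_l(\beta)|\le c\text{ for all }l\ne i\}.$$

The *volume score* is $s_i=\operatorname{vol}(\mathcal B_i)/\operatorname{vol}(\mathcal B)$, with $s_i=\infty$ if the denominator vanishes. Volume is taken in $W$, and means counting measure if $W=\{0\}$.

**Theorem 5.1.** *Let $w>2$ and $q>\delta>0$. With the volume score and $\theta_1=\log(q/\delta)/(2J)$, method (3) is $(w,q,\delta)$-robust whenever*

$$n\ \ge\ \frac{12w}{w-2}\cdot\frac{dm}{\delta\log(q/\delta)}.$$

For fixed $w>2$, this matches Theorem 4.1 in $d$, $m$, $q$ and $\delta$ simultaneously. The bound involves no norms or condition numbers.

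## 6. Robustness guarantee using residual patterns

Theorem 5.1 does not capture the decay of the lower bound as $w$ grows. A second score does, and it also tolerates $\delta_e>0$.

The *pattern* of a model $\beta$ on $D$ is the pair $(F,G)$, where

$$F=\{i:|v_i(\beta)|>w-1\},\qquad G=\{i:1<|v_i(\beta)|\le w-1\}.$$

Let $L=m/\delta$ and $R=L^{1/12}$. Give each distinct pattern realized by some $\beta\in\mathbb R^d$ the weight $R^{-3|F|-15|G|}$. The *pattern score* $s_i$ is the fraction of the total weight carried by patterns with $i\in F\cup G$.

**Theorem 6.1.** *Let $w>2$ and $L\ge w^{144}$, and suppose that*

$$n\ge4(1+12K)L,\qquad\text{where}\quad K=\frac{432(d+1)\,a(w)\log w}{\log L}.$$

*Under Assumption A with any $\delta_e\ge0$, method (3) with the pattern score and $\theta_1=1/2$ has failure probability at most $\delta+30m\delta_e$. Its expected number of wide intervals is at most $\sqrt L\,(\delta+30m\delta_e)$.*

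**Corollary 6.2.** *Under the hypotheses of Theorem 4.1, suppose also that $w>2$, $q\ge\sqrt m$ and $m/\delta\ge w^{144}$. Then, for an absolute constant $C$,*

$$\frac{\kappa}{1280}\cdot\frac{dm}\delta\ \le\ n^*\ \le\ C\kappa\log w\cdot\frac{dm}\delta .$$

## 7. Limits on robustness guarantees using label-blind widths

A method has *label-blind widths* if the lengths of its intervals depend only on the training features, the future features and its own randomization. The centers may depend on the labels in any way.

Intervals based on leverage scores are of this kind. So is the known-variance construction of Goldfarb and Iyengar (2003), as presented in Section 6.3 of Tulabandhula and Rudin.

**Theorem 7.1.** *Let $w\ge1$, $0<\delta\le1/100$, $1\le q\le m/4$ and $d\ge(2w)^{q/\delta}$. Every $(w,q,\delta)$-robust method with label-blind widths needs*

$$n\ \ge\ \frac{dm}{1280\,w^2\delta}.$$

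The required dimension is very large. It nevertheless rules out a label-blind version of Theorem 5.1, since that theorem holds in every dimension.

### 7.1 Insights and comparison of main results

The table takes $q=m/4$ and $\delta=1/100$, under the hypotheses of the results cited.

| Half-width | Optimal sample size | Results |
|---|---|---|
| $1\le w\le2$ | $\Theta(dm)$ | 3.1, 4.1 |
| fixed $w>2$ | $\Theta_w(dm/\log m)$ | 4.1, 5.1 |
| $w=2+\eta$, $\ 0<\eta\le\frac12$ | $\Theta\big(dm\min\{1,\log(1/\eta)/\log m\}\big)$ | 6.2 |
| $w\ge3$ | $dm/(w^2\log m)$, up to a factor $O(\log w)$ | 6.2 |
| fixed $w$, label-blind widths | $\Theta_w(dm)$ | 3.1, 7.1 |

The remaining factor $\log w$ reflects a familiar gap in coding theory. For $M$ at least a large power of $w$, the least dimension containing $M$ unit vectors with absolute inner products below $1/(w-1)$ lies between the orders $w^2\log M/\log w$ and $w^2\log M$ (Alon, 2009). Inequality (4) below accepts any such family of vectors. Removing $\log w$ from our upper bound would therefore close that gap, which to our knowledge remains open.

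## 8. Proofs

We begin with two lemmas. The first is used for both constructions and the second for both lower bounds.

**Lemma 8.1.** *Suppose that $\mathbb E\sum_is_i(D)\le H$ for an i.i.d. data set $D$. Suppose also that, whenever $D$ and $D'$ differ only in the last label and by more than $w$,*

$$s_N(D)<\theta_0\quad\Longrightarrow\quad s_N(D')\ge\theta_1.$$

*Then method (3) has failure probability at most $mH/(N\theta_1)$. Its expected number of wide intervals is at most $mH/(N\theta_0)$.*

*Proof.* Let $s=s_N(S,(\tilde{\mathbf x}^j,\tilde y^j))$. By exchangeability, $\mathbb Es\le H/N$. If $s<\theta_1$, then $\tilde y^j\in I_j$. If $s<\theta_0$, every label accepted in (3) is within $w$ of $\tilde y^j$, so $I_j$ is narrow. Apply Markov's inequality and sum over $j$. ∎

**Lemma 8.2.** *Let $P$ have finite support, and suppose some $\beta$ satisfies $|y-\beta^T\mathbf x|\le1$ on that support. On data from $P$, a $(w,q,\delta)$-robust method has failure probability at most $1.1\delta$ and at most $1.1q$ wide intervals in expectation.*

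*Proof.* We add a rare point that makes $\beta$ best in class. Put

$$\gamma=\frac1{11(n+m)},\qquad \mathbf x_0=-\frac{1-\gamma}\gamma\,\mathbb E_P[\mathbf x(y-\beta^T\mathbf x)],\qquad y_0=\beta^T\mathbf x_0+1.$$

Let $P'$ draw $(\mathbf x_0,y_0)$ with probability $\gamma$ and otherwise draw from $P$. Then $\mathbb E_{P'}[\mathbf x(y-\beta^T\mathbf x)]=0$. Hence $\beta$ minimizes squared loss under $P'$, and Assumption A holds.

With probability $(1-\gamma)^{n+m}\ge10/11$, all $n+m$ draws come from $P$. Conditioning on this event increases each quantity in (2) by a factor of at most $1.1$. ∎

If $\|\mathbf x\|\le1$ under $P$, then $\|\mathbf x_0\|\le11(n+m)$. This gives the feature bound in Theorem 4.1.

### 8.1 Proof of Proposition 3.1

Fit the model of least Euclidean norm whose training residuals lie in $[-1,1]$, and use half-width 1 around its predictions.

Consider this fit on $n+1$ examples. By the optimality conditions, it is a nonnegative combination of inward normals of active constraints. By Carathéodory's theorem, at most $d$ normals are needed. Deleting an example that supplies none of them leaves the fit unchanged, so that example is still covered.

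By exchangeability, a future label is missed with probability at most $d/(n+1)$. Take $n=\lfloor dm/\delta\rfloor$ and apply a union bound. ∎

### 8.2 Proofs of Theorem 4.1 and Corollary 4.2

Put $M=\lfloor q/(4\delta)\rfloor$ and $\mu=4q/m\le1$. Then $M\ge q/(5\delta)\ge20q$ and $q/M\ge4\delta$.

Suppose that $u_1,\dots,u_M\in\mathbb R^r$ are unit vectors whose pairwise inner products have absolute value at most $\rho$, where $\rho<1$ and $(w-1)\rho<1$. Suppose also that $k=\lfloor d/r\rfloor\ge1$. We claim that every $(w,q,\delta)$-robust method has

$$n>\frac{kM}{8\mu}\ge\frac{km}{160\,\delta}.\tag{4}$$

**The distributions.** Choose $h\in(w,w+1]$ with $(h-1)\rho\le1$. Take $k$ disjoint blocks of $r$ coordinates. The *site* $(l,b)$ is the vector equal to $u_b$ in block $l$ and zero elsewhere. Independently in each block, choose a uniform marked index $b_l$ and a uniform sign $\sigma_l$.

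An observation is $(0,0)$ with probability $1-\mu$. Otherwise its feature vector is a uniform site $(l,b)$, and its label is $\sigma_lh$ if $b=b_l$ and zero if not.

The model whose $l$th block is $\sigma_l(h-1)u_{b_l}$ has all residuals in $[-1,1]$ and norm at most $w\sqrt d$. Lemma 8.2 therefore applies for every choice of marks and signs. We average over these choices.

**Exposed predictions.** Assume that $n\le kM/(8\mu)$. Call $j$ *exposed* if $\tilde{\mathbf x}^j$ is a site $(l,b)$ and the following hold:

1. The site $(l,b)$ does not occur in $S$.
2. The marked site of block $l$ does not occur in $S$.
3. No other future point is at $(l,b)$.

Condition 2 says that block $l$ has no nonzero training label, so exposure is determined by what the method sees. Given that $\tilde{\mathbf x}^j$ is a site, the three conditions fail with probabilities at most $1/8$, $1/8$ and $4q/M\le1/5$. The expected number of exposed indices is thus at least $0.55\,m\mu=2.2q$.

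Let $A$ count the exposed indices whose intervals are narrow. At most $1.1q$ intervals are wide in expectation, and $A$ is bounded by a $\operatorname{Binomial}(m,\mu)$ variable. Hence

$$\mathbb EA\ge1.1q,\qquad \mathbb EA^2\le4q+16q^2\le20q^2.$$

**The failure probability.** Condition on the method's input and randomization. In blocks with no nonzero training label, the pairs $(b_l,\sigma_l)$ remain independent. Each is uniform over the unseen sites of its block and the two signs.

A narrow interval omits at least one of $h$ and $-h$. If block $l$ contributes $A_l$ to $A$, its mark therefore causes a miss at one of those indices with probability at least $A_l/(2M)$. By independence, the conditional failure probability is at least $1-e^{-A/(2M)}$.

Using $1-e^{-t}\ge t-t^2/2$, the failure probability is at least

$$\frac{1.1q}{2M}-\frac{20q^2}{8M^2}\ \ge\ 0.425\,\frac qM\ \ge\ 1.7\delta.$$

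This contradicts Lemma 8.2 and proves (4).

**The vectors.** For $w\le2$, take $r=2$ and any $M$ pairwise nonparallel unit vectors.

For $w>2$, put $\epsilon=1/(w-1)$ and $r=1+\lceil2\log M/a(w)\rceil$. The convex hull of the spherical cap $\{u:u^Tu_0\ge\epsilon\}$ lies in a half-ball of radius $\sqrt{1-\epsilon^2}$ with the same flat face. Surface area is monotone for convex bodies. Thus $\{u:|u^Tu_0|\ge\epsilon\}$ occupies at most a fraction

$$(1-\epsilon^2)^{(r-1)/2}=e^{-a(w)(r-1)/2}\le1/M$$

of the sphere. We can therefore choose $M$ vectors greedily with all absolute inner products strictly below $\epsilon$.

In both cases $r\le4/\kappa$. Since $\kappa d\ge4$, we have $k\ge\kappa d/8$ and $k\ge1$. Now (4) proves the theorem. ∎

For the corollary, suppose that $8n+25\le e^{a(w)(d-1)/2}$. Take $q=\lceil8n/25\rceil$, $m=4q$ and $\delta=1/100$. Then $\mu=1$ and $8n\le M\le8n+25$, so the construction above has $r\le d$. Inequality (4) gives $n>M/8\ge n$, a contradiction. The bound on $w$ follows from $a(w)\ge(w-1)^{-2}$. ∎

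### 8.3 Proof of Theorem 5.1

Put $\Lambda=\frac12\log(q/\delta)$, so that $\theta_1=\Lambda/J$. We verify Lemma 8.1 with $H=2$ and $\theta_0=e^{-\Lambda}/J$.

**The sum of the scores.** Projecting $\beta^*$ onto $W$ does not change its residuals on $D$, so assume $\beta^*\in W$. The set $\mathcal B$ is bounded. Since $c>1$, it contains a neighborhood of $\beta^*$ in $W$ and has positive volume.

Let $\eta=c-1$, so that $\tau\le\eta/d$. If all residuals of $\beta$ have absolute value at most $c+\tau$, then those of $(\tau\beta^*+\eta\beta)/(\tau+\eta)$ have absolute value at most

$$\frac{\tau+\eta(1+\eta+\tau)}{\tau+\eta}=c.$$

The disjoint sets $\mathcal B,\mathcal B_1,\dots,\mathcal B_N$ therefore lie in the dilation of $\mathcal B$ about $\beta^*$ by the factor $1+\tau/\eta$. Consequently,

$$\sum_is_i\le(1+1/d)^d-1<2.$$

**Changing the last label.** Fix everything except the last label $y$, and write $s(y)$ for the last score. Suppose that $s(y)<\theta_0$ and $|y'-y|>w$.

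If $\mathbf x^N=0$, then $|y|\le c$. Hence $|y'|>c$ and $s(y')=\infty$, as required. Otherwise define

$$g(t)=\operatorname{vol}\{\beta\in W:\ |v_i(\beta)|\le c\text{ for }i<N,\ \ t\le\beta^T\mathbf x^N\le t+\tau\}.$$

This function is finite, and it is log-concave by the Brunn–Minkowski inequality. Since $J\tau=2c$,

$$s(y)=\frac{g(y-c-\tau)+g(y+c)}{\sum_{i=0}^{J-1}g(y-c+i\tau)}.$$

By reflection we may assume $y'>y+w$. Let $g(t_0)>0$ be the largest term in the denominator, so that $y-c\le t_0\le y+c-\tau$. From $s(y)<\theta_0$ we get $g(y+c)\le e^{-\Lambda}g(t_0)$. The chord of $\log g$ over $[t_0,y+c]$ thus has slope at most $-\Lambda/w$.

Chord slopes of a concave function do not increase when the endpoints move to the right. Hence

$$g(t+\tau)\le e^{-\Lambda/J}g(t)\qquad\text{for all }t\ge y+c-\tau.$$

Zeros of $g$ cause no difficulty: the inequality is trivial if $g(t+\tau)=0$, and otherwise $g$ is positive on $[t_0,t+\tau]$.

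Take $t=y'-c-\tau$. The denominator of $s(y')$ is

$$\sum_{i=1}^Jg(t+i\tau)\le\frac{g(t)}{e^{\Lambda/J}-1}\le\frac J\Lambda\,g(t),$$

and its numerator is at least $g(t)$. Thus $s(y')\ge\theta_1$.

**Conclusion.** Since $J\le3wd/(w-2)$, the hypothesis gives $N\ge2Jm/(\delta\Lambda)$. Lemma 8.1 bounds the failure probability by $\delta$. It bounds the expected number of wide intervals by $\delta\Lambda e^\Lambda\le\delta e^{2\Lambda}=q$. ∎

### 8.4 Proofs of Theorem 6.1 and Corollary 6.2

The main step counts the sets on which a vector from a low-dimensional space can be large while remaining small elsewhere.

**Lemma 8.3.** *Let $w>2$ and $R\ge w^{12}$, and let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $d+1$. Let $\mathcal F_t$ consist of the $t$-element sets $T$ for which some $v\in V$ has $|v_i|>w-1$ on $T$ and $|v_i|\le1$ off $T$. Then*

$$|\mathcal F_t|\le R^t\binom Nu\qquad\text{for some integer}\quad 0\le u\le\frac{36(d+1)\,a(w)\log w}{\log R}.$$

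*Proof.* Assume that $\mathcal F_t$ is nonempty. Choose a set $T_0$ maximizing

$$R^{|T_0|}\cdot\#\{T\in\mathcal F_t:T\supseteq T_0\}.$$

Put $\mathcal G=\{T\setminus T_0:T_0\subseteq T\in\mathcal F_t\}$ and $u=t-|T_0|$. Comparison with the empty set gives

$$|\mathcal F_t|\le R^{|T_0|}|\mathcal G|\le R^t\binom Nu.$$

For any $Q$ disjoint from $T_0$, comparison with $T_0\cup Q$ gives

$$\#\{U\in\mathcal G:U\supseteq Q\}\le R^{-|Q|}|\mathcal G|.\tag{5}$$

It remains to bound $u$. Put $\lambda=w-1$, $\ell=2\log\lambda$ and $p=\lfloor\log R/\ell\rfloor$. Then $p\ge\log R/(2\ell)$ and $\lambda^{2p}\le R$. For each $U\in\mathcal G$, choose a witness $v^U\in V$ for $T_0\cup U$. Define a matrix indexed by $\mathcal G$:

$$\Gamma_{U,U'}=\left(\frac{\prod_{i\in U'}v^U_i}{\prod_{i\in U}v^U_i}\right)^p.$$

After rescaling the rows, each column lists the values at the points $v^U$ of a homogeneous polynomial of degree $up$ on $V$. Therefore $\operatorname{rank}\Gamma\le\binom{d+up}d$.

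The diagonal entries equal 1. Since $U'\setminus U$ is disjoint from $T_0\cup U$, we also have $|\Gamma_{U,U'}|\le\lambda^{-p|U\setminus U'|}$. Grouping the columns by $Q=U\cap U'$ and using (5),

$$\sum_{U'}\Gamma_{U,U'}^2\le|\mathcal G|\sum_{Q\subseteq U}\lambda^{-2p(u-|Q|)}R^{-|Q|}=|\mathcal G|\,(\lambda^{-2p}+R^{-1})^u\le|\mathcal G|\,(2\lambda^{-2p})^u.$$

Every real square matrix satisfies $(\operatorname{tr}\Gamma)^2\le\operatorname{rank}(\Gamma)\,\|\Gamma\|_F^2$, by Cauchy–Schwarz applied to its singular values. It follows that

$$(\lambda^{2p}/2)^u\le\binom{d+up}d.\tag{6}$$

Let $\alpha=1-\lambda^{-2}=e^{-a(w)}$ and $\xi=1-\alpha^2=\lambda^{-2}(1+\alpha)$. Multiply (6) by $\xi^{up}$ and use $\sum_{j\ge0}\binom{d+j}d\xi^j=(1-\xi)^{-d-1}$. Taking logarithms gives

$$u\,\big[p\log(1+\alpha)-\log2\big]\le2(d+1)\,a(w).\tag{7}$$

We have $1+\ell\le3\log w$, because $(w-1)^2/w^3\le4/27<1/e$. Thus

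$$\alpha=1-e^{-\ell}\ge\frac\ell{1+\ell}\ge\frac{\ell}{3\log w},\qquad\text{so}\qquad p\alpha\ge\frac{\log R}{6\log w}\ge2.$$

Since $\log(1+\alpha)\ge\alpha\log2$, the bracket in (7) is at least

$$(p\alpha-1)\log2\ \ge\ \frac{p\alpha}3\ \ge\ \frac{\log R}{18\log w}.$$

This proves the lemma. ∎

We now verify Lemma 8.1 for the pattern score.

**The sum of the scores.** With $R=L^{1/12}$, the bound on $u$ in Lemma 8.3 is exactly $K$. For $u\le K$,

$$\binom Nu\le L^u(1+1/L)^N\le L^Ke^{N/L}.$$

All residual vectors lie in the span of the label vector and the $d$ feature columns. Fix $G$ and restrict this space to the coordinates outside $G$. By Lemma 8.3, there are at most $R^tL^Ke^{N/L}$ patterns $(F,G)$ with $|F|=t$. Hence

$$\sum_{(F,G)}R^{-2|F|-14|G|}\le L^Ke^{N/L}\Big(\sum_{t\ge0}R^{-t}\Big)(1+R^{-14})^N\le2L^Ke^{2N/L}.$$

Let $Z$ be the total weight, and let $b$ count the examples with $|v_i(\beta^*)|>1$. The pattern of $\beta^*$ shows that $Z\ge R^{-15b}$. The sum $\sum_is_i$ is the weighted mean of $|F|+|G|$, so Jensen's inequality gives

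$$R^{\sum_is_i}\le\frac1Z\sum_{(F,G)}R^{-2|F|-14|G|}\le2L^Ke^{2N/L}R^{15b}.$$

Take logarithms and expectations. Since $\mathbb Eb\le N\delta_e$ and $\log L\ge144\log2>96$,

$$\frac1N\,\mathbb E\sum_is_i\le\frac{1+12K}N+\frac{24}{L\log L}+15\delta_e\le\frac1{2L}+15\delta_e.\tag{8}$$

**Changing the last label.** Let $D$ and $D'$ differ only in the last label, by more than $w$. Denote their total weights by $Z,Z'$ and their last scores by $s,s'$.

A model whose last residual on $D$ is at most 1 in absolute value has last residual above $w-1$ in absolute value on $D'$. Thus each pattern $(F,G)$ of $D$ with $N\notin F\cup G$ gives a distinct pattern $(F\cup\{N\},G)$ of $D'$. The same holds with the data sets exchanged. Therefore

$$Z's'\ge R^{-3}Z(1-s),\qquad Zs\ge R^{-3}Z'(1-s').$$

Multiplying gives $ss'\ge L^{-1/2}(1-s)(1-s')$. If $s'<1/2$, then $s\ge L^{-1/2}(1-s)$, and so $s\ge1/(2\sqrt L)$.

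Lemma 8.1 thus applies with $\theta_0=1/(2\sqrt L)$ and $\theta_1=1/2$. Together with (8), it proves the theorem. ∎

For the corollary, the lower bound is Theorem 4.1. If $\kappa=1$, the upper bound follows from Proposition 3.1. Otherwise $a(w)/\log L\le\kappa$, so $1+12K=O(\kappa d\log w)$. Theorem 6.1 with $\delta_e=0$ then gives failure probability at most $\delta$, with at most $\sqrt{m\delta}\le q$ wide intervals in expectation. ∎

### 8.5 Proof of Theorem 7.1

Keep $M$ and $\mu$ from Section 8.2. Put $h=\lfloor w\rfloor+1$, so that $w<h\le2w$ and $d\ge h^{M+1}$. Write $[h]=\{1,\dots,h\}$.

**The sites.** Index $h^{M+1}$ coordinates by pairs $(i,z)\in[h]\times[h]^M$. For each line of the grid $[h]^M$ parallel to axis $l$, form a site: the indicator vector of

$$\{(z_l,z):z\text{ lies on the line}\}.$$

These $h^{M-1}$ sites form *group $l$*. Their supports partition $U_l=\{(i,z):i=z_l\}$. A site from another group $l'$ meets $U_l$ in exactly one coordinate, because along its line $z_l$ is constant and $z_{l'}$ takes each value once.

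Take $\lfloor d/h^{M+1}\rfloor$ copies of this construction on disjoint coordinates, and merge groups with the same index. There are now $M$ groups, each with $k\ge d/(2h^2)\ge d/(8w^2)$ sites.

**The distributions.** Mark one group uniformly, and give its sites independent uniform signs $\sigma_{\mathbf x}$. Label these sites $\sigma_{\mathbf x}h$ and all others zero. As before, draw a uniform site with probability $\mu$, and draw $(0,0)$ otherwise.

Let $\beta=\sum\sigma_{\mathbf x}\mathbf x$, summed over the marked group. This model fits the marked group exactly and predicts $\pm1$ at every other site. So Lemma 8.2 applies.

**The failure probability.** Suppose that $n\le kM/(8\mu)$. Call $j$ exposed if $\tilde{\mathbf x}^j$ is a site absent from $S$ and no other future point lies in its group. This has probability at least $\mu(1-\frac18-\frac15)\ge0.55\mu$. The number $A$ of exposed indices with narrow intervals therefore satisfies $\mathbb EA\ge1.1q$.

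These indices lie in distinct groups. Because the widths are label-blind, that collection of groups is independent of the marked group and the signs. It contains the marked group with probability $\mathbb EA/M$.

In that event, the sign at the corresponding site is still uniform given everything the method sees. Its narrow interval misses with probability at least $1/2$. The failure probability is thus at least $0.55q/M\ge2.2\delta$, contradicting Lemma 8.2. Hence

$$n>\frac{kM}{8\mu}\ge\frac{km}{160\,\delta}\ge\frac{dm}{1280\,w^2\delta}.\qquad∎$$

## 9. Conclusion

In the ranges studied here, a residual bound on the best linear model yields narrow uncertainty sets only when the sample size is nearly proportional to $dm/\delta$. At a fixed half-width, giving up on some predictions saves at most a logarithmic factor. The saving is available exactly when the half-width exceeds twice the residual bound.

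These are worst-case statements. The hard distributions contain a rare point of large norm, and we make no lower-bound claim for distributions with uniformly small leverage. We have not optimized the constants or the running times, and a factor $\log w$ remains undetermined for large $w$.
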